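# Inverse Reinforcement Learning from an Unknown No-Regret Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Reinforcement Learning (IRL) usually observes an agent that has finished learning, and so cannot tell how bad the avoided actions are. Guo et al. (2022) recovered bandit rewards from a single run of two specific learning algorithms, and left open other algorithms and tabular reinforcement learning. We address both questions for episodic tabular MDPs with Gaussian rewards, by treating a learner as a sequence of sub-optimal experts of known quality. Given only a regret bound $Ck^\alpha$ after each number $k$ of episodes, we determine the worst-case accuracy of gap estimation up to absolute constants. The accuracy is multiplicative at $\alpha=1/2$, degrades continuously with $\alpha$, and is lost at $\alpha=2/3$. For asymptotically optimal learners, we show that one run determines the whole reward up to shaping when the dynamics are deterministic. With stochastic dynamics, even the ranking of two actions can stay hidden forever.

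## 1 INTRODUCTION

*Inverse Reinforcement Learning* (IRL, Ng and Russell, 2000) asks for the reward behind an observed behavior. The answer is rarely unique. An optimal expert shows which action is best, but not which is second best or by how much, and this is what we need when the best action becomes unavailable.

One response is to describe all compatible rewards, the *feasible reward set* (Metelli et al., 2021). Poiani et al. (2024) showed that sub-optimal experts shrink this set. A known bound on an expert's sub-optimality becomes a linear constraint on the action gaps, weighted by that expert's occupancy measure.

A different response, proposed by Russell (1998), is to watch the agent *while it learns*. Guo et al. (2022) proved that a single run of successive elimination or UCB reveals the gaps of a multi-armed bandit. Their estimators invert the confidence bounds of these two algorithms. They list other demonstrators, in particular randomized ones, and the extension to contextual bandits and tabular reinforcement learning as open problems. They also ask whether a regret guarantee can replace knowledge of the algorithm. The available evidence is negative. Explore-then-commit reveals nothing about the size of the gaps (Guo et al., 2022), and low regret on the true reward reveals only the best action (Abdel Sadek et al., 2026).

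We attack this problem with the idea of Poiani et al. (2024). The first $k$ episodes of a learner form a sub-optimal expert whose quality is given by the regret bound. This limits the gaps from above. A regret bound also holds for every reward that the learner cannot yet distinguish from the true one. Applying the same constraints to those rewards limits the gaps from below. This leads to three questions:

- **(Q1)** Which rewards are compatible with one run of a learner of which only a regret bound is known?
- **(Q2)** How accurately can the gaps be estimated from that run?
- **(Q3)** When does the run determine the reward exactly?

**Contributions and Outline.** Section 2 sets up the model. Section 3 describes the compatible gaps by linear inequalities that are necessary in every MDP and, up to constants, sufficient in bandits (Theorem 1). Section 4 gives matching lower and upper bounds for gap estimation (Theorems 2 and 3). The estimator knows neither the algorithm nor the dynamics, while the lower bound holds for an observer who knows both. Section 5 treats asymptotically optimal learners. Exact recovery is possible in deterministic MDPs and contextual bandits (Theorem 4), and impossible in general stochastic MDPs (Theorem 5). Sections 6 and 7 discuss earlier work and limitations.

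## 2 PRELIMINARIES

**Markov Decision Processes.** We consider a finite episodic MDP whose states are partitioned into $H$ layers, one per step. Every state is reachable under some policy, and $\mathcal X$ is the set of state-action pairs. A visit to $x\in\mathcal X$ yields $r(x)$ plus independent $\mathcal N(0,1)$ noise. We write $d^\pi(x)$ for the probability that policy $\pi$ visits $x$, and $\mathbf 1_x$ for the indicator vector of $x$. A bandit is an MDP with one state.

**Gaps.** The *gap* of a pair is $\zeta_r(s,a)=V^*_r(s)-Q^*_r(s,a)\ge0$. By the performance difference identity, the return of $\pi$ falls short of the optimal return by
$$\Delta_r(\pi)=\langle d^\pi,\zeta_r\rangle .$$
Knowing $\Delta_r$ amounts to knowing all returns up to a common constant, that is, knowing $r$ up to shaping.

**Learners and Observers.** A *learner* is any possibly randomized rule that chooses actions from past states, actions and rewards. The *observer* sees the states and actions of one run, and no rewards. Let $N_k(x)$ and $N_k(s)$ count visits during the first $k$ episodes. The regret is
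$$\mathrm{Reg}_k(r)=\langle N_k,\zeta_r\rangle .$$

**Regret Certificates.** Fix a number of episodes $T$, a level $\delta\le 1/e$, and $L=\log(1/\delta)$. Let $\xi_1\le\dots\le\xi_T$ satisfy $\xi_k\ge\sqrt{Lk}$. A learner is *certified* if, for every $r\in[0,1]^{\mathcal X}$,
$$\mathbb P_r\big(\mathrm{Reg}_k(r)\le\xi_k\text{ for all }k\le T\big)\ge1-\delta. \tag{1}$$
The observer knows $\xi$ and $\delta$. Our positive results for certified learners take the true reward in $[0,1/2]^{\mathcal X}$. Some margin is needed, because a learner that has found the largest admissible reward need not try anything else.

**A Concentration Inequality.** Let $U_j\in[0,1]$ be adapted, with conditional means $m_j$. The conditional means of $e^{U_j}$ and $e^{-U_j}$ are at most $e^{2m_j}$ and $e^{-0.6m_j}$. By Ville's inequality, each of the bounds
$$\sum_{j\le k}U_j\le2\sum_{j\le k}m_j+L,\qquad \sum_{j\le k}U_j\ge0.6\sum_{j\le k}m_j-L \tag{2}$$
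holds for all $k$ with probability at least $1-\delta$. The gaps of one episode sum to at most $H^2$. So a high-probability bound $\rho_k$ on the usual regret $\sum_{j\le k}\Delta_r(\pi_j)$ gives (1) with $\xi_k=2\rho_k+H^2L$, at an additional failure probability of $\delta$.

## 3 NO-REGRET LEARNERS AND THE FEASIBLE REWARD SET

We first describe the compatible rewards implicitly, through their neighbors, and then by explicit linear inequalities. Proofs are in Appendix A.

### 3.1 Implicit Formulation

View the first $k$ episodes as an expert with occupancy $N_k/k$ and sub-optimality at most $\xi_k/k$. The constraint of Poiani et al. (2024) then defines the set
$$\mathcal R_k=\{r\in[0,1]^{\mathcal X}:\langle N_k,\zeta_r\rangle\le\xi_k\}.$$

**Example 1.** Constant rewards belong to every $\mathcal R_k$. Membership alone therefore cannot show that any action is worse than another.

The true reward satisfies more than membership: its close neighbors belong to $\mathcal R_k$ as well.

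**Lemma 1.** *Let the learner be certified, let $\lambda>0$, and let $r$ and $r+\lambda\mathbf 1_x$ lie in $[0,1]^{\mathcal X}$. With $\mathbb P_r$-probability at least $1-\delta^{1/4}$, for all $k\le T$,*
$$\lambda^2N_k(x)\le L/2\quad\Longrightarrow\quad r+\lambda\mathbf 1_x\in\mathcal R_k .$$

**Example 2.** Suppose a learner plays only the first arm of a two-armed bandit. This is the behavior behind the impossibility result of Abdel Sadek et al. (2026). If the learner is certified, Lemma 1 with $\lambda=1/2$ lets the observer conclude that the second arm has gap at least $1/2-\xi_T/T$.

### 3.2 Explicit Formulation

Let $w_k(x)=\min\{1,\sqrt{L/N_k(x)}\}$. For $\kappa>0$, let $\mathcal Z(\kappa)$ be the set of $\zeta\in\mathbb R^{\mathcal X}_{\ge0}$ such that, for all $k\le T$,
$$\langle N_k,\zeta\rangle\le\kappa\,\xi_k, \tag{3}$$
$$\zeta(s,a)\ge\frac{w_k(s,a)}{\kappa}-\frac{\kappa\,\xi_k}{N_k(s)}\qquad\text{whenever }N_k(s)>0. \tag{4}$$

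A *single-decision problem* is an MDP with $H=1$ in which one state $s$ has $A\ge2$ actions and every other state has one. A *script* is a fixed sequence of actions for the successive visits to $s$.

**Theorem 1.**

*(a) In every MDP, for every certified learner and every $r\in[0,1/2]^{\mathcal X}$, we have $\zeta_r\in\mathcal Z(3)$ with probability at least $1-\eta$, where*
$$\eta=\delta+|\mathcal X|\lceil\log_4(2T)\rceil\,\delta^{1/4}.$$

*(b) Consider a single-decision problem with $\delta\le1/(2AT)$ and $\xi_k\ge24\sqrt{ALk}$. For every script there is a certified learner with the following property. For every $r\in[0,1]^{\mathcal X}$, outside an event of probability $\delta$, the learner follows the script for all $T$ episodes whenever $\zeta_r$ lies in the set $\mathcal Z(1/8)$ computed from the script's counts.*

The probability $\eta$ is small when $\delta$ is a suitable inverse polynomial in $|\mathcal X|T$, which costs standard algorithms only a logarithmic factor.

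Inequality (3) says that frequently played actions are nearly optimal. Inequality (4) says that an action neglected in a frequently visited state must be bad. By part (b), a certificate implies nothing further in a bandit, up to the value of $\kappa$: one learner produces the same run under all rewards whose gaps lie in $\mathcal Z(1/8)$.

## 4 LEARNING THE GAPS

We now measure how tightly these constraints determine the gaps. Proofs are in Appendix B.

### 4.1 Framework

Let $\xi_k=Ck^\alpha$ with $\alpha\in[1/2,2/3]$ and $C\ge\sqrt L$. For a state visited in a fraction $q\in(0,1]$ of the episodes, define
$$\omega(\lambda)=\frac{C\lambda^2}{L}\Big(\frac{C}{q\lambda}\Big)^{\frac{\alpha}{1-\alpha}},\qquad \lambda_T=\frac{\xi_T}{qT}.$$
We will show that a gap $\lambda\ge\lambda_T$ can be distinguished from gaps above order $\omega(\lambda)$ and, in the worst case, from no smaller ones. Likewise, the smallest gap that can be distinguished from zero has order
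$$\omega(\lambda_T)=\frac{\xi_T^3}{q^2T^2L}.$$

| Regret bound | $\omega(\lambda)$ | What the run reveals |
|---|---|---|
| $C\sqrt k$ | $C^2\lambda/(qL)$ | each gap, up to a fixed factor |
| $Ck^\alpha$, $\frac12<\alpha<\frac23$ | proportional to $\lambda^{(2-3\alpha)/(1-\alpha)}$ | each gap, up to a power |
| $Ck^{2/3}$ | $C^3/(q^2L)\ge1$ | nothing about the size of the gaps |

### 4.2 Statistical Lower Bound

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ for which the following holds. Consider a single-decision problem in which $s$ has probability $q$, and fix an action $a_0$. Let $\delta\le1/(2AT)$, $C\ge c_0\sqrt{AL}$ and $\lambda\in(0,1]$. There is a certified learner whose observed runs are within $4\delta$ in total variation under any two rewards in $[0,1]^{\mathcal X}$ that satisfy*
$$\zeta_r(s,a_0)=0,\qquad \min_{a\ne a_0}\zeta_r(s,a)\ge8\lambda,\qquad \sum_a\zeta_r(s,a)\le c_1\,\omega(\lambda). \tag{5}$$
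*For $\lambda=\lambda_T$, the same holds without the middle condition.*

Our constants satisfy $c_1\omega(\lambda)\ge32A\lambda$. So, with rewards in $[0,1/2]$, a single gap can lie anywhere between $8\lambda$ and $\min\{1,c_1\omega(\lambda)\}/2$ without the observer noticing. The learner is the same for all these rewards, so knowing its code does not help.

At $\alpha=1/2$ and $q=1$, the theorem hides all gaps within a factor $\Lambda$ at regret $O(\sqrt{\Lambda ALk})$. The obvious method, diluting the rewards with noise, multiplies the regret bound by $\Lambda$ rather than $\sqrt\Lambda$.

### 4.3 Interval Estimation Algorithm

The estimator reads off the coordinate bounds of $\mathcal Z(3)$.

> **Algorithm 1.** For each $x=(s,a)$, output the interval $[\ell(x),u(x)]$, where
> $$\ell(x)=\max_{k\le T}\Big(\frac{w_k(x)}3-\frac{3\xi_k}{N_k(s)}\Big)_+,\qquad u(x)=\min_{k\le T}\frac{3\xi_k}{N_k(x)},$$
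> and division by zero gives $+\infty$.

**Theorem 3.** *There is an absolute constant $c_2$ such that, in every MDP, for every certified learner and $r\in[0,1/2]^{\mathcal X}$, the following hold with probability at least $1-\eta$. First, $\ell\le\zeta_r\le u$. Second, for all $q\in(0,1]$ and $\lambda_T\le\lambda<1/21$, let $k=\lceil(C/(q\lambda))^{1/(1-\alpha)}\rceil$ and*
$$B=\{(s,a):N_k(s)\ge qk/2,\ \ell(s,a)\le\lambda\}.$$
*Then*
$$u(x)\le c_2\,\omega(\lambda)\ \text{ for all }x\in B,\qquad \sum_{x\in B}\zeta_r(x)\le c_2\,\omega(\lambda). \tag{6}$$

Thus, at a state of frequency $q$, a gap of at most $\lambda$ receives an interval that ends below $c_2\omega(\lambda)$. Since $\omega(8\lambda)\le8\omega(\lambda)$, both parts of (6) match Theorem 2 up to absolute constants.

The observer can check the condition $N_k(s)\ge qk/2$. For fixed $q$ and $\lambda$, it holds with probability at least $1-3\delta$ if every policy with $\Delta_r(\pi)\le2(\xi_k+H^2L)/k$ reaches $s$ with probability at least $q$ (Appendix B.2). This includes the instances of Theorem 2.

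The second part of (6) says that all actions share a single budget for concealment. A minimax-optimal learner can hide a few gaps well, but not most of them.

**Corollary 1.** *In an $A$-armed bandit with $T\ge2$, $\xi_k=C\sqrt k$ and $C^2=O(AL)$, let $\hat\zeta=\max\{\ell,C/\sqrt T\}$. On the event of Theorem 3,*
$$\hat\zeta\le\max\{\zeta_r,\,C/\sqrt T\},\qquad \frac1A\sum_a\frac{\zeta_r(a)}{\hat\zeta(a)}=O(\log T).$$

## 5 EXACT RECOVERY

By Theorem 2, exact recovery needs a stronger guarantee than a worst-case regret bound. We turn to asymptotic optimality. In this section the learner runs forever, rewards range over $\mathbb R^{\mathcal X}$, and the transitions are fixed and known. Proofs are in Appendix C.

### 5.1 Efficient Learners

Call $r$ *regular* if all its optimal policies have the same occupancy measure $d^*$, and let $\mathcal Y=\{x:d^*(x)=0\}$. Vectors indexed by $\mathcal Y$ are extended by zero. Let $\mathcal K$ be the cone generated by the restrictions $d^\pi|_{\mathcal Y}$. For $n\in\mathbb R_{\ge0}^{\mathcal Y}$, put
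$$b_\pi(n)=\Big(2\sum_{x\in\mathcal Y}\frac{d^\pi(x)^2}{n(x)}\Big)^{1/2},$$
with $0/0=0$. The Graves–Lai constant of the problem (Graves and Lai, 1997; Tirinzoni et al., 2021) is
$$c^*(r)=\inf\big\{\langle n,\zeta_r\rangle:\ n\in\mathcal K,\ \ b_\pi(n)\le\Delta_r(\pi)\text{ for all deterministic }\pi\big\}. \tag{7}$$

A learner is *uniformly good* if $\mathbb E_r\mathrm{Reg}_T(r)=o(T^\beta)$ for all $r$ and all $\beta>0$. It is *efficient at $r$* if, in addition,
$$\limsup_{T\to\infty}\frac{\mathbb E_r\mathrm{Reg}_T(r)}{\log T}\le c^*(r).$$
Gaussian Thompson sampling is a randomized example in bandits (Lattimore and Szepesvári, 2020).

**Example 3.** Guo et al. (2022) ask whether order-optimal regret suffices when the algorithm is unknown. For consistent estimation it does not. Take a bandit learner that is efficient at $\theta r$, where $0<\theta<1$. Feed it $\theta y+\sqrt{1-\theta^2}\,Z$ in place of each reward $y$, with $Z$ a fresh standard Gaussian. The new learner behaves under $r$ exactly as the old one does under $\theta r$. Its regret at $r$ is at most $(\theta^{-2}+o(1))c^*(r)\log T$, and $\theta$ can be arbitrarily close to $1$.

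### 5.2 Inverting the Allocation

The visit counts of an efficient learner approach a minimizer of (7). Turning the constraints of (7) into equalities does not recover $\Delta_r$, because many of them can be slack. Instead, for $n>0$, we solve the strictly convex program
$$z(n)=\operatorname*{argmin}_{z\in\mathbb R^{\mathcal Y}}\Big\{\sum_{x\in\mathcal Y}n(x)^2z(x)^2:\ \langle d^\pi,z\rangle\ge b_\pi(n)\text{ for all deterministic }\pi\Big\}. \tag{8}$$

> **Algorithm 2.** Estimate $\mathcal Y$ by $\{x:N_T(x)<\sqrt T\}$, and let $\hat n_T=N_T/\log T$ on this set. Output $\hat r_T=-z(\hat n_T)$, or $\hat r_T=0$ if some count is zero.

**Theorem 4.** *Let $r$ be regular. Suppose that either (i) the initial state and the transitions are deterministic, or (ii) $d^*$ visits every state, as in a contextual bandit. For every learner that is efficient at $r$ and every policy $\pi$,*
$$\Delta_{\hat r_T}(\pi)\to\Delta_r(\pi)\quad\text{in probability.}$$

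In case (ii), the estimate reduces to $\sqrt{2\log T/N_T(x)}$, and the result is a short consequence of the classical lower-bound argument. The substance is case (i). There the observer learns the return of every path, including paths through regions that the optimal policy never enters.

### 5.3 Stochastic Dynamics

Theorem 4 does not extend to all MDPs, whatever the estimator.

**Theorem 5.** *For every $\Lambda>1$, there are an MDP, regular rewards $r,r'$, and actions $a,b$ at the initial state $s$ such that*
$$\zeta_r(s,a)=\zeta_{r'}(s,b)=1,\qquad \zeta_r(s,b)=\zeta_{r'}(s,a)\ge\Lambda,$$
*and the following holds. For every $\varepsilon>0$, some learner is efficient at both $r$ and $r'$, and its infinite observed runs under $r$ and $r'$ are within $\varepsilon$ in total variation.*

*Moreover, let $\mathfrak A_0$ be any uniformly good learner with $O(\log T)$ expected regret at $r$ and $r'$. The learner above can also be made efficient wherever $\mathfrak A_0$ is.*

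**Technical Remark.** The optimality conditions of (7) involve the squares $d^\pi(x)^2$, while those of (8) involve $d^\pi(x)$. The two agree when occupancies are $0$ or $1$, which is why the inversion works for deterministic dynamics. With stochastic dynamics, a costly action can be worth playing only for the information it gives about other actions. Two groups of actions can then exchange roles without changing any visit count.

## 6 RELATED WORKS

**Feasible Rewards and Sub-optimal Experts.** The feasible set viewpoint is due to Metelli et al. (2021). Our constraint (3) and upper endpoint $u$ adapt the linear constraints and coordinate bounds of Poiani et al. (2024). Kim et al. (2026) study feasible sets without an optimal demonstrator. Earlier, Nekipelov et al. (2015) used no-regret inequalities to infer valuations in auctions. These works impose the performance bound on the candidate reward itself. Constraint (4) comes from imposing it on the neighbors of that reward.

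**Learning from a Learner.** Guo et al. (2022) is the closest work. For their two algorithms they obtain sharp finite-time rates, which Theorem 2 rules out for general certified learners. Their explore-then-commit example already shows that regret $T^{2/3}$ can hide the gaps. We show that no smaller exponent can hide them completely. Guha et al. (2024) treat phased elimination in linear bandits, and Petriconi et al. (2026) also estimate gaps from a bandit learner. Jacq et al. (2019) and Ramponi et al. (2020) handle MDPs by assuming a specific policy update. The impossibility result of Abdel Sadek et al. (2026) assumes low regret on the true reward only, so it does not conflict with our results. Private sequential learning (Tsitsiklis et al., 2018) studies a similar concealment question for binary search.

**Proof Techniques.** Lemmas 1 and 2 are change-of-measure arguments in the tradition of Lai and Robbins (1985); see Garivier et al. (2019) for finite-time forms. The budget check behind Theorem 1(b) resembles conservative bandits (Wu et al., 2016). The testing scheme behind Theorem 5 follows the pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2023). To our knowledge, the matching bounds in terms of $\omega$, the inversion (8), and its failure under stochastic dynamics are new.

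## 7 CONCLUSIONS

A regret guarantee turns one run of an unknown learner into a family of sub-optimal experts. This view gives the worst-case accuracy of gap estimation up to constants for every regret exponent between $1/2$ and $2/3$. For efficient learners, exact recovery is possible under deterministic dynamics and can fail under stochastic dynamics.

Several limitations remain. The noise is Gaussian with known variance, and certificates must hold at all intermediate times. The converse in Theorem 1(b) covers single-decision problems only, so in larger MDPs our bounds are tight in the worst case and not instance by instance. Theorem 4 gives no rate, and program (8) can have exponentially many constraints.

# Supplementary Materials

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A Proofs and Derivations of Section 3

### A.1 Proof of Lemma 1

Let $r'=r+\lambda\mathbf 1_x$ and $n=\lfloor L/(2\lambda^2)\rfloor$. Let $E$ be the event that some $k\le T$ has $N_k(x)\le n$ and $\mathrm{Reg}_k(r')>\xi_k$. By (1), $\mathbb P_{r'}(E)\le\delta$.

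Draw the successive rewards of each pair in advance. Then $E$ depends only on the first $n$ rewards at $x$ and on independent randomness that has the same law under $r$ and $r'$. The likelihood ratio $d\mathbb P_r/d\mathbb P_{r'}$ of these variables has second moment $e^{n\lambda^2}\le\delta^{-1/2}$ under $r'$. By Cauchy–Schwarz,
$$\mathbb P_r(E)\le(\delta\cdot\delta^{-1/2})^{1/2}=\delta^{1/4}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1(a)

Let $J=\lceil\log_4(2T)\rceil$. With probability at least $1-\eta$, the event in (1) holds, and Lemma 1 holds for every $x$ and every $\lambda\in\{2^{-1},\dots,2^{-J}\}$. The first event gives (3). To prove (4), fix $x=(s,a)$ and $k$ with $N_k(s)>0$.

Suppose first that $N_k(x)>N_k(s)/2$. Since $\xi_k\ge\sqrt{LN_k(s)}$,
$$w_k(x)/3\le\sqrt{L/N_k(s)}\le\xi_k/N_k(s),$$
and (4) holds because $\zeta_r\ge0$.

Suppose now that $N_k(x)\le N_k(s)/2$. Let $\lambda$ be the largest grid value with $\lambda^2N_k(x)\le L/2$. It exists because $4^{-J}T\le1/2$. By maximality,
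$$\lambda\ge\min\big\{1/2,\ \sqrt{L/(8N_k(x))}\big\}\ge w_k(x)/3.$$
Let $r'=r+\lambda\mathbf 1_x$. Values in later layers are unchanged, so $Q^*(s,a)$ rises by $\lambda$ and $Q^*(s,b)$ is unchanged for $b\ne a$. Hence $\zeta_{r'}(s,b)\ge\lambda-\zeta_r(x)$ for all $b\neq a$. These actions account for at least half of the visits to $s$, so Lemma 1 gives
$$\xi_k\ge\mathrm{Reg}_k(r')\ge\tfrac12N_k(s)\,(\lambda-\zeta_r(x))_+ .$$
Thus $\zeta_r(x)\ge w_k(x)/3-2\xi_k/N_k(s)$, which implies (4) with $\kappa=3$. $\blacksquare$

### A.3 Proof of Theorem 1(b)

We omit $s$ from pairs and write $r^*=\max_ar(a)$.

**Step 1: The learner.** After $n$ plays of $a$, let $\hat\mu_a$ be its sample mean clipped to $[0,1]$, or $0$ if $n=0$. Let $v_a=\min\{1,3\sqrt{L/(n+1)}\}$. On reaching $s$ in episode $k$, the learner forms the counts $N_k$ that would result from following the script, and computes
$$\Gamma_k=\sum_aN_k(a)\Big[\max_b(\hat\mu_b+v_b)-(\hat\mu_a-v_a)\Big].$$
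If $\Gamma_k\le\xi_k/2$, it follows the script. Otherwise it switches permanently to playing a maximizer of $\hat\mu_a+v_a$.

**Step 2: The learner is certified.** Let $\mathcal E$ be the event that $|\hat\mu_a-r(a)|\le v_a$ for all $a$ and all sample sizes $n\le T$. The error never exceeds $1$, and $3\sqrt{L/(n+1)}\ge2\sqrt{L/n}$ for $n\ge1$. So $\mathbb P_r(\mathcal E^c)\le2ATe^{-2L}\le\delta$.

On $\mathcal E$, a scripted play in episode $k$ leaves $\mathrm{Reg}_k(r)\le\Gamma_k\le\xi_k/2$. After the switch, a play of $a$ costs at most $2v_a$. By episode $k$, these costs total at most
$$\sum_a\sum_{n=1}^{N_k(a)}6\sqrt{L/n}\le12\sqrt{ALk}\le\xi_k/2.$$
Since $\xi$ is nondecreasing, (1) follows.

**Step 3: The learner follows the script.** Assume that $\mathcal E$ holds and that $\zeta_r\in\mathcal Z(1/8)$ for the script's counts. Consider a visit to $s$ in episode $k$, with no earlier switch, and put $\theta=\xi_k/(8N_k(s))$.

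Since $N_k(a)\le N_{k-1}(a)+1$, we have $v_a\le3w_k(a)$. So (4) gives $2v_a\le\zeta_r(a)+\theta$ for every $a$. It follows that
$$\hat\mu_b+v_b\le r^*+\theta,\qquad \hat\mu_a-v_a\ge r^*-2\zeta_r(a)-\theta .$$
By (3), $\Gamma_k\le2\langle N_k,\zeta_r\rangle+2\theta N_k(s)\le\xi_k/2$. Hence the learner does not switch. $\blacksquare$

## B Proofs and Derivations of Section 4

### B.1 Proof of Theorem 2

Take $c_0=2^{13}$ and $c_1=2^{-21}$. For $\lambda\le1$ we have $\omega(\lambda)\ge C^2\lambda/(qL)$, which gives the bound $c_1\omega(\lambda)\ge32A\lambda$ quoted in Section 4.2.

**Step 1: The script.** Let $K=A-1$ and $D=C(4q)^{-\alpha}\ge C/3$. For real $m>0$, define
$$\varphi(m)=Dm^\alpha,\qquad h(m)=L\Big(\frac{64m}{\varphi(m)}\Big)^2,\qquad g(m)=\min\Big\{h(m),\frac L{\lambda^2}\Big\},$$
and let $h(0)=g(0)=0$. The functions $h$ and $g$ are concave and nondecreasing, and $2Kh(1)=2^{13}KL/D^2\le1/2$.

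The script explores at its $m$-th visit if $\lfloor2Kg(m)\rfloor>\lfloor2Kg(m-1)\rfloor$, and plays $a_0$ otherwise. Exploration cycles through the other $K$ actions. The increments of $2Kg$ are at most $1/2$, so exactly $\lfloor2Kg(m)\rfloor$ of the first $m$ visits explore. After $m$ visits:

- the action $a_0$ has been played at least $m/2\ge h(m)$ times;
- if $g(m)\ge1$, every other action has been played between $g(m)$ and $3g(m)$ times.

**Step 2: Reduction to large counts.** By (2), with probability at least $1-\delta$ we have $N_k(s)\le2qk+L$ for all $k$. We show that, on this event, (5) implies $\zeta_r\in\mathcal Z(1/8)$.

Fix $k$ with $m=N_k(s)\ge1$. If $\xi_k\ge64m$, then (3) holds because gaps are at most $1$, and the right side of (4) is nonpositive.

Assume therefore that $\xi_k<64m$. Since $\xi_k\ge C\sqrt m$, we get $m>(C/64)^2\ge2L$, and so $m\le4qk$. Hence
$$\varphi(m)\le\xi_k<64m,$$
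which gives $h(m)>L$ and $g(m)\ge1$.

**Step 3: Constraint (4).** An action played at least $h(m)$ times has
$$8w_k\le\varphi(m)/(8m)\le\xi_k/(8m).$$
Any other action differs from $a_0$ and has been played at least $L/\lambda^2$ times. It therefore has $8w_k\le8\lambda\le\zeta_r$. In both cases (4) holds with $\kappa=1/8$.

**Step 4: Constraint (3).** The ratio $h/\varphi$ is proportional to $m^{2-3\alpha}$ and so is nondecreasing, while $L/(\lambda^2\varphi)$ is decreasing. Thus $g/\varphi$ is largest at the point $m_*$ where $h(m_*)=L/\lambda^2$, that is, where $\varphi(m_*)=64\lambda m_*$. Solving gives
$$\varphi(m_*)=256^{-\frac\alpha{1-\alpha}}\,\frac{L\,\omega(\lambda)}{\lambda^2},\qquad\text{so}\qquad \frac{g(m)}{\varphi(m)}\le\frac{2^{16}}{\omega(\lambda)}. \tag{9}$$
Hence
$$\langle N_k,\zeta_r\rangle\le3g(m)\,c_1\omega(\lambda)\le\tfrac3{32}\varphi(m)\le\xi_k/8 .$$

**Step 5: Conclusion.** Use the learner of Theorem 1(b). Under each reward satisfying (5), its observed run is within $2\delta$ in total variation of the scripted run. The law of the scripted run does not depend on $r$, which proves the first claim.

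For $\lambda=\lambda_T$, use $g=h$. Step 3 then needs no lower bound on the gaps. The inequality in (9) still holds, because $m\le4qT$ and $h(4qT)/\varphi(4qT)=2^{16}/\omega(\lambda_T)$. $\blacksquare$

### B.2 Proof of Theorem 3

Work on the event $\zeta_r\in\mathcal Z(3)$, which gives $\ell\le\zeta_r\le u$.

Let $k_0=(C/(q\lambda))^{1/(1-\alpha)}$. The assumptions on $\lambda$ give $1\le k_0\le T$, so $k\le\min\{T,2k_0\}$. Consequently,
$$\xi_k\le q\lambda k,\qquad \xi_k\le2Ck_0^\alpha=2L\,\omega(\lambda)/\lambda^2 .$$
For $x=(s,a)\in B$, the definition of $\ell$ gives
$$w_k(x)/3\le\lambda+3\xi_k/N_k(s)\le7\lambda.$$
So $w_k(x)\le21\lambda<1$, and $N_k(x)\ge L/(441\lambda^2)$. By the definition of $u$ and by (3), both $u(x)$ and $\sum_{x\in B}\zeta_r(x)$ are at most
$$3\xi_k\cdot441\lambda^2/L\le2646\,\omega(\lambda).\qquad\blacksquare$$

**The visitation condition.** Let $\bar d$ be the average of the occupancy measures of the first $k$ episodes, each conditioned on the preceding episodes. It is the occupancy measure of some policy. With probability at least $1-3\delta$, the event in (1) and two applications of the second bound in (2) give
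$$\langle\bar d,\zeta_r\rangle\le\frac{2(\xi_k+H^2L)}k,\qquad N_k(s)\ge0.6\,k\,\bar d(s)-L .$$
Under the assumption stated in Section 4.3, the first inequality implies $\bar d(s)\ge q$. Since $qk\ge C^2/(q\lambda^2)\ge441L$, the second then gives $N_k(s)\ge qk/2$.

### B.3 Proof of Corollary 1

The first claim follows from $\ell\le\zeta_r$. For the second, apply (6) with $q=1$ to each value $\lambda=2^jC/\sqrt T<1/21$, where $j\ge0$. There are $O(\log T)$ such values. The arms with $\lambda/2<\hat\zeta\le\lambda$ contribute at most $2c_2C^2/L=O(A)$ to $\sum_a\zeta_r(a)/\hat\zeta(a)$. Every remaining arm has $\hat\zeta\ge1/42$ and contributes at most $21$. $\blacksquare$

## C Proofs and Derivations of Section 5

### C.1 Proof of Theorem 4

We first describe the limiting visit counts in an arbitrary MDP.

**Lemma 2.** *Let the learner be efficient at a regular $r$. Then $N_T/T\to d^*$ in probability, and the sequence $N_T|_{\mathcal Y}/\log T$ is tight. Every subsequential limit in distribution $n$ satisfies $\mathbb E\langle n,\zeta_r\rangle\le c^*(r)$. Almost surely, $n>0$ and $b_\pi(n)\le\Delta_r(\pi)$ for all deterministic $\pi$.*

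*Proof.* By regularity, each state visited by $d^*$ has exactly one action of zero gap. An episode that meets $\mathcal Y$ first does so at such a state, and so pays a gap bounded below by a positive constant. The expected number of these episodes is therefore $O(\log T)$, which gives tightness. Couple each episode with a rollout of the optimal policy, which it follows until it meets $\mathcal Y$. The law of large numbers then gives $N_T/T\to d^*$. The bound on $\mathbb E\langle n,\zeta_r\rangle$ follows from Fatou's lemma.

Fix $v\in\mathbb R^{\mathcal Y}$ with $\langle d^\pi,v\rangle>\Delta_r(\pi)$ for some $\pi$, and let $r'=r+v$. The optimal policy of $r$ is sub-optimal for $r'$, so $\Delta'=\langle d^*,\zeta_{r'}\rangle>0$. Let
$$E_T=\{\mathrm{Reg}_T(r')\ge T\Delta'/2\}.$$
Then $\mathbb P_r(E_T)\to1$. By uniform goodness and Markov's inequality, $\mathbb P_{r'}(E_T)\le T^{-1+o(1)}$.

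The log-likelihood ratio of $r$ against $r'$ after $T$ episodes is $I_T+W_T$. Here $I_T=\frac12\sum_xN_T(x)v(x)^2$, and $W_T$ is a $\mathbb P_r$-martingale with $\mathbb E_rW_T^2=2\mathbb E_rI_T=O(\log T)$. So $W_T/\log T\to0$ in probability. For each $\beta>0$,
$$\mathbb P_r\big(E_T,\ I_T+W_T\le(1-\beta)\log T\big)\le T^{1-\beta}\,\mathbb P_{r'}(E_T)\to0 .$$
It follows that $\sum_xn(x)v(x)^2\ge2$ almost surely.

This holds simultaneously for all rational $v$ of the above kind. By continuity, it holds for all $v$ with $\langle d^\pi,v\rangle\ge\Delta_r(\pi)>0$ for some deterministic $\pi$. Every $x\in\mathcal Y$ is visited by some sub-optimal deterministic policy, so a multiple of $\mathbf 1_x$ shows that $n(x)>0$. Next, take $v$ proportional to $d^\pi/n$ on $\mathcal Y$, with $\langle d^\pi,v\rangle=\Delta_r(\pi)$. This gives $b_\pi(n)\le\Delta_r(\pi)$ for sub-optimal $\pi$. For optimal $\pi$, both sides vanish. $\square$

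By Lemma 2, Algorithm 2 identifies $\mathcal Y$ with probability tending to one. Let $n$ be a subsequential limit as in the lemma. We claim that, almost surely,
$$\langle d^\pi,z(n)\rangle=\Delta_r(\pi)\quad\text{for all }\pi. \tag{10}$$
By linearity, it suffices to treat deterministic policies.

**Step 1: Case (i).** Deterministic policies correspond to paths, and $d^\pi\in\{0,1\}^{\mathcal X}$. Every episode is a path, so $N_T|_{\mathcal Y}$ lies in the closed cone $\mathcal K$. Hence $n$ is almost surely feasible for (7). Its expected cost is at most $c^*(r)$, so it is almost surely a minimizer.

Write $n=\sum_\pi t_\pi d^\pi|_{\mathcal Y}$, summing over sub-optimal paths. We can take every $t_\pi>0$. Indeed, since $n>0$, the flow $d^*+\sum_\pi t_\pi d^\pi$ is positive on all of $\mathcal X$. Subtracting a small multiple of $\sum_\pi d^\pi$ leaves a nonnegative flow, which decomposes into paths. Adding that multiple back gives positive weights.

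In the variables $t$, program (7) minimizes $\sum_\pi t_\pi\Delta_r(\pi)$ subject to
$$\sum_{x\in\mathcal Y}\frac{d^\pi(x)}{n(x)}\le\frac{\Delta_r(\pi)^2}2\quad\text{for all sub-optimal paths }\pi .$$
These constraints are convex, smooth near $t$, and strictly satisfied at $2t$. The KKT conditions give multipliers $\mu_\pi\ge0$, supported on paths with $b_\pi(n)=\Delta_r(\pi)$, such that for every sub-optimal path $\pi$,
$$\Delta_r(\pi)=\sum_{x\in\mathcal Y}d^\pi(x)\,z(x),\qquad\text{where}\quad z(x)=\frac{\sum_{\pi'}\mu_{\pi'}d^{\pi'}(x)}{n(x)^2}.$$
For the optimal path, both sides vanish.

Thus $\langle d^\pi,z\rangle=\Delta_r(\pi)\ge b_\pi(n)$ for all paths, with equality when $\mu_\pi>0$. Moreover, $n^2z=\sum_\pi\mu_\pi d^\pi$ on $\mathcal Y$. These are the KKT conditions of (8), with multipliers $2\mu$. So $z=z(n)$, and (10) holds.

**Step 2: Case (ii).** Consider the policy that deviates from the optimal one only by playing $x=(s,a)\in\mathcal Y$. It has $d^\pi|_{\mathcal Y}=d^*(s)\mathbf 1_x$ and $\Delta_r(\pi)=d^*(s)\zeta_r(x)$. So $\mathcal K$ is the nonnegative orthant, and $n$ is again a minimizer of (7).

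These policies impose $n\ge2/\zeta_r^2$ in (7) and $z\ge\sqrt{2/n}$ in (8). Both lower bounds satisfy all the remaining constraints, because the $\ell_2$ norm is at most the $\ell_1$ norm. Hence $n=2/\zeta_r^2$ and $z(n)=\zeta_r|_{\mathcal Y}$, which gives (10).

**Step 3: Convergence.** The map $z$ is continuous on positive vectors. To see this, let $n_j\to n>0$. A multiple $(1+o(1))z(n)$ is feasible for $n_j$. So $z(n_j)$ is bounded, and each of its limit points is feasible for $n$ with at most the optimal value. By strict convexity, each limit point equals $z(n)$.

When $\mathcal Y$ is identified correctly and $\hat n_T>0$, the quantity $\langle d^\pi,z(\hat n_T)\rangle$ is nonnegative and vanishes for the optimal policy of $r$. It therefore equals $\Delta_{\hat r_T}(\pi)$. By (10) and the continuous mapping theorem, every subsequence of $\Delta_{\hat r_T}(\pi)$ has a further subsequence that converges in distribution to the constant $\Delta_r(\pi)$. This proves convergence in probability. $\blacksquare$

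### C.2 Proof of Theorem 5

**Step 1: The instance.** The initial state $s$ has actions $a_0,a_1,\dots,a_G,b_1,\dots,b_G$. Each action owns a separate chain of $m$ single-action states, so $H=m+1$. Fix $\rho\in(0,1)$. The transitions from $s$ are as follows:

- $a_0$ enters its own chain;
- $a_i$, for $i\ge1$, enters its own chain with probability $\rho$, and the chain of each $b_j$ with probability $(1-\rho)/G$;
- $b_j$ enters its own chain with probability $\rho$, and the chain of each $a_i$, $i\ge1$, with probability $(1-\rho)/G$.

We identify deterministic policies with their initial action. Define
$$F_1=1+m\Big(\rho^3+\frac{(1-\rho)^3}G\Big),\qquad F_2=m\Big(\rho^2(1-\rho)+\frac{\rho(1-\rho)^2}G\Big).$$
As $m,G\to\infty$, the ratio $F_2/F_1$ tends to $(1-\rho)/\rho$. Choose the parameters so that $F_2/F_1\ge\Lambda$.

Let $r(s,a_i)=-1$ and $r(s,b_i)=-F_2/F_1$ for $i\ge1$, and let $r=0$ elsewhere. Let $r'$ exchange the two nonzero values. Both rewards are regular with optimal action $a_0$, and $a_1,b_1$ have the required gaps.

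**Step 2: A common optimal allocation.** Let
$$t=2+2m\Big(\rho^2+\frac{(1-\rho)^2}G\Big).$$
Every action $c\ne a_0$ has $\|d^c\|_2^2=t/2$, and $\sum_{c\ne a_0}d^c=1$ on $\mathcal Y$. Giving weight $t$ to every $c\ne a_0$ therefore yields $n\equiv t$. The left side of each constraint of (7) for $c\neq a_0$ then equals $1$. So the allocation is feasible for $r$, with equality for $a_1,\dots,a_G$.

At this point, the derivative of $\sum_{i\ge1}\sum_{x\in\mathcal Y}d^{a_i}(x)^2/n(x)$ with respect to the weight of $c$ is
$$-\frac1{t^2}\sum_{x\in\mathcal Y}d^c(x)\sum_{i\ge1}d^{a_i}(x)^2=\begin{cases}-F_1/t^2&\text{if }c\in\{a_1,\dots,a_G\},\\-F_2/t^2&\text{if }c\in\{b_1,\dots,b_G\}.\end{cases}$$
Place the multiplier $t^2/F_1$ on each of the $G$ tight constraints. This cancels the gradient of the objective, whose entries are $1$ and $F_2/F_1$. The program is convex, so the uniform allocation is optimal for $r$. By symmetry it is optimal for $r'$, and
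$$c^*(r)=c^*(r')=t\sum_c\Delta_r(c).$$

**Step 3: The learner.** Let $\mathfrak A_0$ be as in the statement. One valid choice is UCB on the initial actions, applied to the total reward of each episode.

The learner plays *rounds*. Round $i$ consists of one episode of each $c\neq a_0$ and $2i-1$ episodes of $a_0$. After $i$ rounds, each $x\notin\mathcal Y$ has $i^2$ samples from rounds. For $x\in\mathcal Y$, the number of such samples is a sum of $i$ i.i.d. bounded variables of mean $1$.

Test $i$ uses only these samples. It passes automatically if $i<i_0$, where $i_0\ge2$ is chosen below. Otherwise, let $i'=\lceil i-i^{2/3}\rceil$. The test passes if both of the following hold:

- every $x\in\mathcal Y$ has at least $i'$ samples;
- for some $\tilde r\in\{r,r'\}$, every sample mean is within $i^{-1/3}$ of $\tilde r(x)$, using the first $i'$ samples for $x\in\mathcal Y$ and all $i^2$ samples otherwise.

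At an episode $k$ outside a round, with $i$ rounds completed, the learner acts as follows:

- If test $i$ passed, it starts a round when $i<t\log k$, and plays $a_0$ otherwise.
- If test $i$ failed, it starts a round when $i<(\log k)^{1/3}$, and hands the episode to $\mathfrak A_0$ otherwise.

The learner $\mathfrak A_0$ sees only its own episodes, so the schedule is independent of its data. Its episodes therefore contribute expected regret $\mathbb Ef(M_T)$. Here $f(k)$ is its expected regret after $k$ episodes under the true reward, and $M_T\le T$ is the number of episodes it receives.

**Step 4: Behavior under $r$ and $r'$.** By Hoeffding's inequality and Gaussian tails, test $i$ fails with probability $\exp(-\Omega(i^{1/3}))$. Choose $i_0$ so that all tests pass with probability at least $1-\varepsilon/2$ under each reward. When all tests pass, the actions follow one fixed schedule. Both observed runs are thus within $\varepsilon/2$ of the run under that schedule, which proves the total variation claim.

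Let $I$ be the last failed test, or $0$ if there is none. It has finite moments of all orders. The learner calls $\mathfrak A_0$ only at episodes $k\le\exp(I^3)$, so
$$\mathbb Ef(M_T)=O(1+\mathbb EI^3)=O(1).$$
At most $(t+o(1))\log T$ rounds start by episode $T$, and each costs $c^*(r)/t$. Plays of $a_0$ cost nothing. The expected regret is therefore at most $(c^*(r)+o(1))\log T$ under both rewards.

**Step 5: Behavior under any other reward $r''$.** Fix $\tilde r\in\{r,r'\}$ and let $v=r''-\tilde r\ne0$. If $v$ is nonzero outside $\mathcal Y$, test $i$ passes through $\tilde r$ with probability $\exp(-\Omega(i^2))$. Otherwise, draw the rewards of each pair in advance. Independence across pairs bounds the same probability by
$$\prod_{x\in\mathcal Y}\exp\Big(-\frac{i'}2\big(|v(x)|-i^{-1/3}\big)_+^2\Big)=\exp\Big(-(1-o(1))\frac{i\|v\|_2^2}2\Big). \tag{11}$$
So the last passed test $I'$ has finite moments of all orders. At most $\max\{I',(\log T)^{1/3}\}+1$ rounds start by episode $T$. Since $i$ rounds last $O(i^2)$ episodes, their expected regret is $o(\log T)$.

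Plays of $a_0$ outside rounds cost nothing if $a_0$ is optimal for $r''$. Suppose it is not. With $i$ rounds completed, such plays occur only at episodes $k\le e^{i/t}$. Their expected number is thus at most
$$\sum_{i\ge0}e^{i/t}\,\mathbb P_{r''}(\text{test }i\text{ passes}).$$
If $v$ is supported on $\mathcal Y$, some $c\neq a_0$ has $\langle d^c,v\rangle>\Delta_{\tilde r}(c)\ge1$. Since $\|d^c\|_2^2=t/2$, Cauchy–Schwarz gives $\|v\|_2^2/2>1/t$, and (11) makes the contribution of $\tilde r$ to the series finite. If $v$ is not supported on $\mathcal Y$, the bound $\exp(-\Omega(i^2))$ does so.

Altogether, $\mathbb E_{r''}\mathrm{Reg}_T(r'')\le f(T)+o(\log T)$. With Step 4, this shows that the learner is uniformly good, efficient at $r$ and $r'$, and efficient wherever $\mathfrak A_0$ is. $\blacksquare$
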